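\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Di}{\mathop{\rm Di}}
\newcommand{\soft}{\mathop{\rm soft}}
\newcommand{\re}{\mathop{\rm Re}}

\title{Globally Convergent Replicated Vector Approximate Message Passing For Convex MAP Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replicated vector approximate message passing (rVAMP) approximates bootstrap averages without refitting the model.
Its convergence has been observed in experiments, but it comes with no guarantee on a given dataset.
In this study, we ask whether the two moment computations of rVAMP suffice to find its fixed point when the feature matrix is arbitrary.
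For MAP estimation with a nonnegative convex loss and penalty, they do.
We change only the rule that combines their outputs, and obtain convergence from every initialization whenever a fixed point exists.
For the squared loss and a strongly convex penalty, a second rule reduces the distance to the fixed point by a factor $\epsilon$ in $O(\Lambda\log(1/\epsilon))$ iterations, where $\Lambda$ is a condition number and the constant is absolute.
For stability selection with the elastic net, or with LASSO in general position, we prove that the fixed point exists and is unique if the feature matrix is connected and the response is nonzero, and that convergence is then exponential.
Sufficient ordinary damping makes this fixed point locally stable, whereas the undamped algorithm can be unstable.
\end{abstract}

\section{Introduction}

Stability selection \cite{MB} and bagging require the distribution of an estimator under resampling of one fixed dataset.
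Takahashi and Kabashima \cite{TK19} approximate this distribution by \emph{replicated vector approximate message passing} (rVAMP), which alternates a nonlinear moment computation with a Gaussian one.
They observed exponential convergence, even on genomic data that follow no random matrix model.

Two obstacles stand in the way of a guarantee.
The first is that state evolution describes ensembles of large random matrices, and not a given matrix.
The second is peculiar to resampling.
In ordinary VAMP for maximum a posteriori (MAP) estimation, the precisions of the messages are merely step sizes, and one may freeze them without changing the estimate.
In rVAMP, they determine the predicted variances and selection probabilities, so freezing them changes the answer.

In this study, we overcome both obstacles for convex MAP estimation.
We show that the two moment computations are proximal maps of two convex functions, provided that two coordinates are exchanged between them.
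The algorithm dictates the step sizes of these maps.
We therefore combine the outputs by a method that tolerates arbitrary step sizes.
The results are as follows.
\begin{enumerate}
\item A multiplicative update converges from every initialization whenever rVAMP has a fixed point (Theorem \ref{thm:global}). The penalty need not be separable.
\item For the squared loss and a strongly convex penalty, an additive update approaches the fixed point, if there is one, at a rate that depends only on a condition number (Theorem \ref{thm:rate}).
\item For separable models with smooth moment maps, the Jacobian of the original iteration at a fixed point has its spectrum in an explicit disc (Theorem \ref{thm:disc}).
\item For stability selection, the fixed point exists and is unique and nondegenerate, assuming a connected feature matrix, a nonzero response and, for LASSO, general position (Theorem \ref{thm:ss}). On some such datasets with $N$ features, ordinary damping is unstable unless its factor is $O(1/\log N)$ (Theorem \ref{thm:unstable}).
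\end{enumerate}
These results concern the computation of the rVAMP approximation. They do not bound its error relative to the true bootstrap.

\subsection{Related work}

Replica approximations of resampling averages go back to \cite{MO}.
Message passing versions were developed in \cite{OK,TK19,TK20}.
Their dynamics were described by state evolution for i.i.d.\ matrices \cite{OK} and rotation-invariant matrices \cite{TK20}.
We know of no earlier convergence theorem for rVAMP on a finite dataset.

Without resampling, \cite{FSRS} relates VAMP-type iterations to operator splitting and proves convergence for fixed precisions.
Local stability of damped generalized AMP with fixed step sizes is studied in \cite{RSFS}, and convergence for rotation-invariant matrices under strong regularization in \cite{GAK}.
Double-loop algorithms for expectation propagation \cite{OW,SN} reach stationary points by solving an inner optimization problem.
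Our updates compute each set of moments once per iteration.

We borrow two ideas.
Convex programs over random variables were used in \cite{MRSY,CMW,BK} to solve the scalar equations of Gaussian designs, and our function (\ref{eq:lift}) is a site-wise relative of those programs.
Projection onto a separating half-space is the projective splitting method of \cite{ES}, and Bregman versions of it appear in \cite{CN}.
Our contribution is the exchange of coordinates that puts rVAMP within their reach, and the analysis under the step sizes that rVAMP imposes.

\section{Resampling problem}

Let $A\in\R^{M\times N}$ have no zero row or column. Put
\[
K=N+M,\qquad B=\begin{pmatrix}I\\A\end{pmatrix},\qquad \cL=\{Bx: x\in\R^N\}\subset\R^K .
\]
We call the coordinates $k$ of $\R^K$ \emph{sites}.
The first $N$ are feature sites $i$, and the last $M$ are data sites $\mu$.
A resample is $\omega=(c,\Theta)$, where the counts $c_\mu$ are independent Poisson variables of mean $\tau>0$ and $\Theta$ is an independent random hyperparameter.
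The MAP estimator minimizes $f_1+f_2$, where
\[
f_1(z;\omega)=R(z_1,\dots,z_N;\Theta)+\sum_\mu c_\mu l_\mu(z_\mu),\qquad
f_2(z)=\begin{cases}0,&z\in\cL,\\ \infty,&z\notin\cL.\end{cases}
\]
Throughout, the penalty $R$ and the losses $l_\mu$ are finite, nonnegative and convex, and $\E R(0;\Theta)<\infty$.
Products and quotients of vectors are taken site by site.
For a random variable, $\|\cdot\|$ is the $L^2$ norm.

A \emph{message} is a triple $\theta=(h,\sigma,q)\in\R^K\times(0,\infty)^K\times(0,\infty)^K$.
Given a message and an independent $\xi\sim\mathcal N(0,I_K)$, \emph{half-step} $j\in\{1,2\}$ considers
\begin{equation}\label{eq:half}
z=\arg\min_{z'}\Big\{f_j(z')+\tfrac12\langle z',qz'\rangle-\langle h+\sigma\xi,z'\rangle\Big\},\qquad
w=h+\sigma\xi-qz\in\partial f_j(z).
\end{equation}
Comparison with $z'=0$ shows that $z\in L^2$. Decompose
\begin{equation}\label{eq:dec}
z_k=m_k+\rho_k\xi_k+t_k,\qquad \E t_k=\E\xi_kt_k=0,\qquad a_k=\|t_k\| .
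\end{equation}
The predicted mean is $m$, and the predicted variance is $\rho^2+a^2$.
By Gaussian integration by parts, the susceptibility $\chi_k=\E[\partial z_k/\partial h_k]$ equals $\rho_k/\sigma_k$.
The \emph{outgoing message} is
\begin{equation}\label{eq:out}
\big(m/\chi-h,\ a/\chi,\ 1/\chi-q\big).
\end{equation}
rVAMP passes it to the other half-step.
A \emph{fixed point} is a pair of messages $(\theta_1,\theta_2)$, with $\theta_j$ entering half-step $j$, such that each is the outgoing message produced from the other.
In particular, its precisions and noise levels are positive and finite.

This is Algorithm 1 of \cite{TK19} for $\beta\to\infty$, written with the fitted values $Ax$ as in \cite{TK20}.
In the notation of \cite{TK19}, $(h_j,\sigma_j^2,q_j)$ is $(\hat Q_{jx}r_{jx},\hat\chi_{jx},\hat Q_{jx})$ at feature sites and $((-1)^jr_{ju},\hat\chi_{ju}/\hat Q_{ju}^2,1/\hat Q_{ju})$ at data sites.

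Half-step 2 is linear: $z=G(h+\sigma\xi)$ with $G=B(B^\top\Di(q)B)^{-1}B^\top$, where $\Di$ forms a diagonal matrix.
Its outgoing precision is
\begin{equation}\label{eq:cavity}
\frac1{G_{kk}}-q_k=\min\Big\{\sum_{k'\ne k}q_{k'}z_{k'}^2:\ z\in\cL,\ z_k=1\Big\}\in(0,\infty).
\end{equation}

\section{Splitting form of replicated VAMP}

In this section, we express both half-steps as proximal maps.
To a pair of messages we assign the \emph{state} $\zeta=(s,g)$, where
\begin{align}
s&=(m,\rho,a)=\frac{(h_1+h_2,\ \sigma_1,\ \sigma_2)}{q_1+q_2},\nonumber\\
g&=(\hat m,\hat\rho,-\hat a)=(h_1,\sigma_1,0)-q_1s=q_2s-(h_2,0,\sigma_2).\label{eq:state}
\end{align}
This is a smooth bijection onto $\cO=\{\zeta:\rho,a,\hat\rho,\hat a>0\}$.
Indeed, $q_1=\hat a/a$ and $q_2=\hat\rho/\rho$, after which (\ref{eq:state}) gives $h_j$ and $\sigma_j$.

Let $(m_j,\rho_j,a_j)$ be the moments (\ref{eq:dec}) of half-step $j$. Define
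\begin{align*}
s_1&=(m_1,\rho_1,a_1),& g_1&=(h_1,\sigma_1,0)-q_1s_1,\\
s_2&=(m_2,a_2,\rho_2),& g_2&=q_2s_2-(h_2,0,\sigma_2).
\end{align*}
The last two entries of $s_2$ are exchanged, because the fluctuation created by one half-step is the noise received by the other. We have
\begin{equation}\label{eq:lines}
g_1-g=-q_1(s_1-s),\qquad g_2-g=q_2(s_2-s).
\end{equation}
By (\ref{eq:out}), $\theta_2$ is the outgoing message of half-step 1 exactly when $s_1=s$.
Likewise, $\theta_1$ is the outgoing message of half-step 2 exactly when $s_2=s$.
Thus rVAMP replaces the state alternately by $(s_1,g_1)$ and by $(s_2,g_2)$, and its fixed points are the states in $\cO$ with $s_1=s_2=s$.

Next, define
\begin{equation}\label{eq:lift}
\Psi_j(m,\rho,a)=\inf\big\{\E f_j(m+\rho\xi+t):\ \E t_k=\E\xi_kt_k=0,\ \|t_k\|\le a_k\ \text{for all }k\big\},
\end{equation}
where $t$ ranges over square-integrable functions of $(\xi,\omega)$.
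The objective and the constraints are jointly convex in $(m,\rho,a,t)$, so $\Psi_j$ is convex.
Put $F_1=\Psi_1$ and $F_2(m,\rho,a)=\Psi_2(m,a,\rho)$.

\begin{lemma}\label{lem:prox}
The outputs $s_1,s_2$ are continuous on $\cO$, and $g_1\in\partial F_1(s_1)$, $-g_2\in\partial F_2(s_2)$.
The fixed points form a convex set, namely the set of states in $\cO$ with
\begin{equation}\label{eq:kkt}
g\in\partial F_1(s),\qquad -g\in\partial F_2(s).
\end{equation}
\end{lemma}

\begin{proof}
For any $z\in L^2$ decomposed as in (\ref{eq:dec}),
\[
\E\big[\tfrac12q_kz_k^2-(h_k+\sigma_k\xi_k)z_k\big]=\tfrac12q_k(m_k^2+\rho_k^2+\|t_k\|^2)-h_km_k-\sigma_k\rho_k .
\]
Now minimize $\Psi_j(p)+\frac12\langle p,qp\rangle-\langle(h,\sigma,0),p\rangle$ over $p=(m,\rho,a)$.
For given $t$, the best choice is $a_k=\|t_k\|$.
What remains is the expectation of the objective in (\ref{eq:half}), which is minimized pointwise.
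Hence the moments of half-step $j$ are the unique minimizer of this strongly convex problem.
This gives continuity and the two inclusions.
By uniqueness, (\ref{eq:kkt}) is equivalent to $s_1=s_2=s$.
Finally, (\ref{eq:kkt}) describes the zero set of the nonnegative convex function $F_1(s)+F_2(s)+F_1^*(g)+F_2^*(-g)$.
\end{proof}

Thus rVAMP is Peaceman--Rachford splitting \cite{LM} for $\min(F_1+F_2)$, with precisions reset at every half-step to $\hat a/a$ or $\hat\rho/\rho$.

We will also need a quantitative form of monotonicity.
Run one half-step with two messages $\theta,\theta'$ and the same $(\xi,\omega)$, and let $\Delta$ denote the difference between the runs.
Put $p=(m,\rho,a)$, $\hat p=(h,\sigma,0)-qp$ and $d_k=2(a_ka_k'-\E t_kt_k')\ge0$.
The part of $w_k$ orthogonal to $1$ and $\xi_k$ is $-q_kt_k$. Expanding the products therefore gives
\begin{align}
\E(\Delta z_k)^2&=|\Delta p_k|^2+d_k,\qquad \E(\Delta w_k)^2=|\Delta\hat p_k|^2+q_kq_k'd_k,\label{eq:norms}\\
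\langle\Delta p_k,\Delta\hat p_k\rangle&=\E[\Delta z_k\Delta w_k]+\tfrac12(q_k+q_k')d_k.\label{eq:mono}
\end{align}

\section{Convergent replicated vector approximate message passing}

In this section, we derive two globally convergent updates, and then examine ordinary damping.

\subsection{Separating function}

Run both half-steps from the current state $\zeta$, and define
\begin{equation}\label{eq:phi}
\varphi(\tilde s,\tilde g)=\langle s_2-\tilde s,\,g_2-\tilde g\rangle-\langle s_1-\tilde s,\,g_1-\tilde g\rangle .
\end{equation}
This function is affine, with gradient $(g_1-g_2,\ s_1-s_2)$.
By (\ref{eq:lines}), its value at the current state is
\begin{equation}\label{eq:r}
r:=\varphi(\zeta)=\sum_k\big(q_{1k}|s_{1k}-s_k|^2+q_{2k}|s_{2k}-s_k|^2\big),
\end{equation}
which vanishes only at fixed points.
By Lemma \ref{lem:prox} and the monotonicity of subdifferentials, $\varphi(\zeta^*)\le0$ at every fixed point $\zeta^*$.
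Hence $\varphi$ separates the current state from all fixed points, whatever the precisions are.

\subsection{Multiplicative update}

It remains to move the state without letting a precision approach $0$ or $\infty$.
Let $\zeta(\gamma)$ be obtained from $\zeta$ by changing each coordinate $v$ to
\begin{equation}\label{eq:path}
v-\gamma\,\partial_v\varphi\quad\text{for }v\in\{m_k,\hat m_k\},\qquad
v\,e^{-\gamma\,\partial_v\varphi}\quad\text{for }v\in\{\rho_k,a_k,\hat\rho_k,\hat a_k\}.
\end{equation}
This leads to Algorithm \ref{alg}.
The function $\gamma\mapsto\varphi(\zeta(\gamma))$ is nonincreasing and costs $O(K)$ to evaluate, so the choice of $\gamma$ needs no further half-steps.

\begin{algorithm}[h]
\caption{Convergent rVAMP}\label{alg}
\begin{algorithmic}[1]
\STATE Choose any $\zeta\in\cO$.
\LOOP
\STATE Read off the messages $\theta_1,\theta_2$ from (\ref{eq:state}) and run both half-steps.
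\STATE Form $\varphi$ and $r$ from (\ref{eq:phi}) and (\ref{eq:r}). Stop if $r=0$.
\STATE Choose $\gamma>0$ with $0\le\varphi(\zeta(\gamma))\le r/2$, and set $\zeta\leftarrow\zeta(\gamma)$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

We call a fixed point \emph{nondegenerate} if the map $\zeta\mapsto(s_1-s,s_2-s)$ is differentiable there with injective derivative.

\begin{theorem}\label{thm:global}
Suppose that rVAMP has a fixed point.
Then, from every initial state, Algorithm \ref{alg} is well defined and converges to a fixed point of rVAMP.
If the limit is nondegenerate, the convergence is exponential.
\end{theorem}

\begin{proof}
Let $\zeta^*$ be any fixed point.
Let $D(\zeta^*,\zeta)$ be the sum of $\frac12(v^*-v)^2$ over coordinates of the first kind in (\ref{eq:path}), and of $v^*\log(v^*/v)-v^*+v$ over those of the second kind.
It is nonnegative.
Because $\zeta^*\in\cO$, its sublevel sets are compact subsets of $\cO$.
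Differentiating along (\ref{eq:path}) gives
\begin{equation}\label{eq:descent}
\frac{d}{d\gamma}D(\zeta^*,\zeta(\gamma))=\varphi(\zeta^*)-\varphi(\zeta(\gamma))\le-\varphi(\zeta(\gamma)).
\end{equation}
If $r>0$, then $\varphi(\zeta(\gamma))$ must reach $r/2$ at a first time $\gamma_0<\infty$, since otherwise $D$ would become negative.
Thus a valid step exists.
Moreover, $D$ does not increase during a step, so the whole trajectory lies in one compact subset of $\cO$.

On that set, $q_1$ and $q_2$ are bounded above and away from zero.
By (\ref{eq:lines}) and (\ref{eq:r}),
\[
\Big|\frac{d}{d\gamma}\varphi(\zeta(\gamma))\Big|\le C\|\nabla\varphi\|^2\le C'r .
\]
Hence $\gamma_0\ge1/(2C')$, and (\ref{eq:descent}) yields, for the iterates $\zeta^n$,
\begin{equation}\label{eq:fejer}
D(\zeta^*,\zeta^{n+1})\le D(\zeta^*,\zeta^n)-\frac{r(\zeta^n)}{4C'} .
\end{equation}
Therefore $r(\zeta^n)\to0$, and by continuity any limit point $\bar\zeta$ is a fixed point.
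Now take $\zeta^*=\bar\zeta$.
The sequence $D(\bar\zeta,\zeta^n)$ is nonincreasing and tends to zero along a subsequence, so $\zeta^n\to\bar\zeta$.

Near a nondegenerate $\bar\zeta$, we have $r(\zeta)\ge c\|\zeta-\bar\zeta\|^2\ge c'D(\bar\zeta,\zeta)$.
Then (\ref{eq:fejer}) gives geometric decay.
\end{proof}

\subsection{Strongly convex penalties}

The rate in Theorem \ref{thm:global} depends on the range of the precisions, which is wide when some features are rarely selected.
Strong convexity removes this dependence.
Let $l_\mu(z)=(y_\mu-z)^2/2$, and let $R(\cdot;\Theta)$ be $\kappa$-strongly convex for every $\Theta$. Put
\[
L=4\tau+2,\qquad \Lambda=\max\{1,\ L\|A\|_{\rm op}^2/\kappa\}.
\]
We divide the objective by $L$ and multiply $x$ by $\sqrt{\kappa/L}$, which only rescales the messages.
In these units, $R$ is $1$-strongly convex, the data weights are $c_\mu/L$, and $\|A\|_{\rm op}^2\le\Lambda$.

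Write the state as $(X,W)$, where $(X_k,W_k)$ is $(s_k,g_k)$ at feature sites and $(g_k,s_k)$ at data sites.
Define $(X_j,W_j)$ from $(s_j,g_j)$ in the same way, and put $\|\zeta\|_\Lambda^2=\|X\|^2+\|W\|^2/\Lambda$.
Let $\cP$ be the closed convex set on which $\rho,a,\hat\rho,\hat a\ge0$ and
\[
\hat a_i\le\Lambda a_i,\qquad \rho_i\le\hat\rho_i,\qquad a_\mu\le\Lambda\hat a_\mu,\qquad \hat\rho_\mu\le\rho_\mu .
\]
It is a product of lines and planar wedges, so projection onto it in $\|\cdot\|_\Lambda$ costs $O(K)$.
The update is
\begin{equation}\label{eq:add}
\zeta\leftarrow\frac12\zeta+\frac12{\rm Proj}_{\cP}\Big(\zeta-\frac{V}{250\Lambda}\Big),\qquad
V=\begin{pmatrix}W_1-W_2+X-X_1\\ \Lambda(X_1-X_2)+\frac14(W-W_2)\end{pmatrix}.
\end{equation}
It preserves $\cO\cap\cP$.
This set contains, for example, every state with $\rho=a=\hat\rho=\hat a=1$.

\begin{theorem}\label{thm:rate}
In the setting above, suppose that rVAMP has a fixed point $\zeta^*$.
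From every $\zeta^0\in\cO\cap\cP$, the update (\ref{eq:add}) satisfies
\[
\|\zeta^n-\zeta^*\|_\Lambda^2\le\Big(1-\frac1{4000\Lambda}\Big)^n\|\zeta^0-\zeta^*\|_\Lambda^2 .
\]
\end{theorem}

The dimensions, the response and the selection probabilities do not enter the rate.
The iteration count has the same form as the standard bound for one fit by proximal gradient descent.

\begin{proof}
\emph{Step 1: $\zeta^*\in\cP$.}
On $\cO$, the constraints read $q_{1i}\le\Lambda$, $q_{2i}\ge1$, $q_{1\mu}\ge1/\Lambda$ and $q_{2\mu}\le1$.
At the fixed point, strong convexity gives $\chi_i\le1/(q_{1i}+1)$, so $q_{2i}\ge1$.
Jensen's inequality gives $\chi_\mu=\E(q_{1\mu}+c_\mu/L)^{-1}\ge(q_{1\mu}+1)^{-1}$, so $q_{2\mu}\le1$.
Taking $z=Be_i$ in (\ref{eq:cavity}) gives $q_{1i}\le\Lambda$.
Since $(Ax)_\mu=1$ forces $\|x\|^2\ge1/\Lambda$, (\ref{eq:cavity}) also gives $q_{1\mu}\ge1/\Lambda$.

From now on, measure $X,X_j,W,W_j$ from their values at $\zeta^*$. This does not change $V$.
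Put $S_1=\langle X_1,W_1\rangle$ and $S_2=-\langle X_2,W_2\rangle$.
We apply (\ref{eq:norms}) and (\ref{eq:mono}) to the messages of $\zeta$ and $\zeta^*$.

\emph{Step 2: $S_1\ge\|X_1\|^2$.}
By (\ref{eq:mono}) and strong convexity,
\[
S_1\ge\sum_i\E(\Delta z_i)^2+\sum_\mu\E\big[c_\mu(\Delta z_\mu)^2/L\big].
\]
By (\ref{eq:norms}), the first sum is at least $\sum_i|\Delta p_i|^2$.
Fix a data site and drop its index.
Since $\Delta w=c\,\Delta z/L$, every random variable $e$ satisfies
\begin{equation}\label{eq:cs}
(\E[e\,\Delta w])^2\le\frac{\E[ce^2]}{L}\,\E\big[c(\Delta z)^2/L\big].
\end{equation}
The first two entries of $\Delta\hat p$ are $\E\Delta w$ and $\E[\xi\Delta w]$. For $e=1$ and $e=\xi$ we have $\E[ce^2]=\tau$.
For the third entry, label the runs so that $qa\ge q'a'$, and take $e=t/a$.
Then $0\le qa-q'a'\le|\E[e\,\Delta w]|$.
Here $t$ is proportional to $(h+\sigma\xi-qy)(c-c_0)/(q+c/L)$ for some constant $c_0$.
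The factor $(q+c/L)^{-2}$ decreases in $c$, so Chebyshev's association inequality gives
\[
\E[ce^2]\le\frac{\E[c(c-c_0)^2]}{\E(c-c_0)^2}=\frac{\tau\,\E(c+1-c_0)^2}{\E(c-c_0)^2}\le2\tau+2,
\]
where we used $\E(c-c_0)^2\ge\tau$.
Adding the three instances of (\ref{eq:cs}) gives $|\Delta\hat p|^2\le\E[c(\Delta z)^2/L]$, as required.

\emph{Step 3: $\|W_2\|^2\le\Lambda(\|X_2\|^2+S_2)$.}
In half-step 2 we have $z\in\cL$ and $w\in\cL^\perp$.
Hence $S_2=\frac12\sum_k(q_k+q_k')d_k$ by (\ref{eq:mono}), and
\[
\sum_\mu(\Delta z_\mu)^2\le\Lambda\sum_i(\Delta z_i)^2,\qquad \sum_i(\Delta w_i)^2\le\Lambda\sum_\mu(\Delta w_\mu)^2 .
\]
By (\ref{eq:norms}),
\[
\|W_2\|^2\le\Lambda\Big(\|X_2\|^2+\sum_id_i+\sum_\mu q_\mu q_\mu'd_\mu\Big).
\]
The last two sums total at most $S_2$, because $q_i,q_i'\ge1$ and $q_\mu,q_\mu'\le1$.

\emph{Step 4: contraction.}
Let $S=\varphi(\zeta)-\varphi(\zeta^*)=r+S_1+S_2$.
Since $\zeta\in\cP$, (\ref{eq:lines}) and (\ref{eq:r}) give $\|X_2-X\|^2\le r$ and $\|W_1-W\|^2\le\Lambda r$.
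Steps 2 and 3 then give $\|X_1\|^2\le S$ and $\|W_2\|^2\le2\Lambda(\|X\|^2+S)$. Therefore
\begin{align*}
\langle V,\zeta-\zeta^*\rangle_\Lambda
&=S+\langle X,X-X_1\rangle+\frac{\langle W,W-W_2\rangle}{4\Lambda}\\
&\ge S+\frac{\|X\|^2-\|X_1\|^2}2+\frac{\|W\|^2-\|W_2\|^2}{8\Lambda}
\ \ge\ \frac{S+\|X\|^2}4+\frac{\|W\|^2}{8\Lambda}=:J .
\end{align*}
Each of $X,X_1,X_2$ has squared norm at most $8J$.
Each of $W,\,W_1-W,\,W_2$ has squared norm at most $8\Lambda J$.
Hence $\|V\|_\Lambda^2\le(5^2+2.5^2)\,8\Lambda J=250\Lambda J$, and
\[
\Big\|\zeta-\frac V{250\Lambda}-\zeta^*\Big\|_\Lambda^2\le\|\zeta-\zeta^*\|_\Lambda^2-\frac J{250\Lambda}.
\]
The projection does not increase the distance to $\zeta^*$, and the averaging retains at least half of the decrease.
Since $J\ge\|\zeta-\zeta^*\|_\Lambda^2/8$, the theorem follows.
\end{proof}

\subsection{Ordinary damping}

Let $\cR:\theta_1\mapsto\theta_2\mapsto\theta_1'$ be one round of the original algorithm.
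Ordinary damping with factor $\gamma$ is the update $\theta_1\leftarrow(1-\gamma)\theta_1+\gamma\cR(\theta_1)$.
At a fixed point, put
\[
\chi=\frac1{q_1+q_2},\qquad \pi=q_1\chi,\qquad \pi_*=\min_k\min\{\pi_k,1-\pi_k\}.
\]

\begin{theorem}\label{thm:disc}
Let $R$ be separable, and let $\theta_1\mapsto s_1$ be $C^2$ near a fixed point.
Every eigenvalue $\nu$ of the Jacobian of $\cR$ at that point satisfies
\[
\pi_*|\nu-1|^2\le1-\re\nu .
\]
If the fixed point is nondegenerate, it is locally exponentially stable under ordinary damping for all $0<\gamma<2\pi_*$.
\end{theorem}

\begin{proof}
Along one round we have
\[
g_1+q_1s_1=(h_1,\sigma_1,0),\quad g_2-g_1=q_2(s_2-s_1),\quad g_2+q_1's_2=(h_1',\sigma_1',0).
\]
Let $\delta$ denote the derivative along a complex eigenvector.
Put $u=(\delta h_1,\delta\sigma_1,0)-s\,\delta q_1$, which is nonzero because $a>0$.
Since $s_1=s_2=s$ at the fixed point, linearization gives
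\[
\delta g_1+q_1\delta s_1=u,\qquad \delta s_2=\delta s_1+(\nu-1)\chi u,\qquad \delta g_2=\delta g_1+(\nu-1)q_2\chi u .
\]
By separability, the proof of Lemma \ref{lem:prox} applies at each site, so $g_{1k}$ is a subgradient at $s_{1k}$ of a convex function $\Psi_{1k}$.
Consequently, $\theta_{1k}\mapsto\Psi_{1k}(s_{1k})$ has gradient $(Ds_{1k})^\top g_{1k}$.
Symmetry of its Hessian shows that $(Ds_{1k})^\top Dg_{1k}$ is symmetric, and monotonicity shows that it is positive semidefinite.
Thus the Hermitian product $\langle\delta s_{1k},\delta g_{1k}\rangle$ is real and nonnegative.
So are $\alpha_k=q_{1k}\langle\delta s_{1k},u_k\rangle$ and $\alpha_k'=\langle\delta g_{1k},u_k\rangle$, and $\alpha_k+\alpha_k'=|u_k|^2$.

Monotonicity of $\partial F_2$ now gives
\[
0\ge\re\langle\delta s_2,\delta g_2\rangle\ge\sum_kq_{2k}\chi_k^2\Big[|\nu-1|^2|u_k|^2-(1-\re\nu)\Big(\frac{\alpha_k}{\pi_k}+\frac{\alpha_k'}{1-\pi_k}\Big)\Big].
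\]
The last parenthesis lies in $[0,|u_k|^2/\pi_*]$, which proves the inequality.

If $\nu=1$, the nonzero tangent vector $(\delta\theta_1,\delta\theta_2)$ has $\delta s=\delta s_1=\delta s_2$, which nondegeneracy excludes.
For $\nu\ne1$,
\[
|1+\gamma(\nu-1)|^2\le1-\gamma(2\pi_*-\gamma)|\nu-1|^2<1 .\qedhere
\]
\end{proof}

\section{Application}

\subsection{Stability selection}

Let $l_\mu(z)=(y_\mu-z)^2/2$ and $R(x)=\sum_i(\lambda_i|x_i|+\kappa x_i^2/2)$ with $\kappa\ge0$.
The $\lambda_i$ are i.i.d.\ and take finitely many positive values, the smallest being $\lambda_{\min}$.
The experiments of \cite{TK19} use $\kappa=0$, $\tau=1/2$ and $\lambda_i$ uniform on $\{\lambda,2\lambda\}$.
With $\soft(v,\lambda)={\rm sign}(v)(|v|-\lambda)_+$, half-step 1 is
\begin{equation}\label{eq:sites}
z_i=\frac{\soft(h_i+\sigma_i\xi_i,\lambda_i)}{q_i+\kappa},\qquad z_\mu=\frac{c_\mu y_\mu+h_\mu+\sigma_\mu\xi_\mu}{c_\mu+q_\mu}.
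\end{equation}
Its moments are smooth functions of the message, and $0<q_k\chi_k<1$.
The predicted selection probability is $\Pi_i={\rm Prob}[z_i\ne0]=(q_i+\kappa)\chi_i$.

We call $A$ \emph{connected} if the bipartite graph of its nonzero entries is connected.
We say that $A$ is in \emph{general position} if there is no pair $u\in\R^M$, $x\in\R^N\setminus\{0\}$ with
\begin{equation}\label{eq:gp}
|(A^\top u)_i|=1\ \text{ whenever }x_i\ne0,\qquad u_\mu(Ax)_\mu=0\ \text{ for all }\mu .
\end{equation}
This is a version, for all row subsets, of the usual condition for uniqueness of LASSO \cite{T}.

As in \cite{T}, general position holds almost surely if the columns $A_i$ are independent and ${\rm Prob}[\langle u,A_i\rangle=1]=0$ for every $u$ and $i$.
To see this, fix the supports of $u$ and $x$, the signs in (\ref{eq:gp}), and an index $i$ with $x_i\ne0$.
On the support of $u$, column $i$ is a combination of the other columns used by $x$.
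Hence $|\langle u',A_i\rangle|=1$, where $u'$ is the least-norm vector supported there that solves the sign equations of those other columns.
As $u'$ is independent of $A_i$, this has probability zero.

\begin{theorem}\label{thm:ss}
(a) For stability selection, rVAMP has at most one fixed point, and it is nondegenerate.
(b) A fixed point exists if $A$ is connected, $y\ne0$, and either $\kappa>0$ or $A$ is in general position.
\end{theorem}

Under the assumptions of (b), Algorithm \ref{alg} therefore computes the $\Pi_i$ with exponential convergence from every initial state.
Theorem \ref{thm:disc} applies as well, and so does Theorem \ref{thm:rate} when $\kappa>0$.

\begin{proof}[Proof of (a)]
A nondegenerate fixed point is isolated, and the fixed points form a convex set.
It thus suffices to prove nondegeneracy.
Let $\delta$ be the derivative along a real direction with $\delta s_1=\delta s_2=\delta s$.
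By (\ref{eq:lines}), $\delta g_1=\delta g_2=\delta g$.
Monotonicity of $\partial F_1$ and $\partial F_2$ then forces $\langle\delta s,\delta g\rangle=0$.

Apply (\ref{eq:mono}) to half-step 1 and a displacement of size $\epsilon$ in this direction.
The left sides sum to $o(\epsilon^2)$.
On the right, $\Delta z_k\Delta w_k\ge0$ pointwise, and $d_k=a_ka_k'\|\Delta(t_k/a_k)\|^2$.
By Fatou's lemma, almost surely,
\[
\delta z_k\,\delta w_k=0,\qquad \delta(t_k/a_k)=0 .
\]

At a data site, $\delta w=c\,\delta z$.
Hence $\delta h+\xi\,\delta\sigma-z\,\delta q=(c+q)\delta z=0$ for both $c=1$ and $c=2$.
The slope of $z$ in $\xi$ differs in these two cases, so $\delta\theta_{1\mu}=0$ and $\delta q_{2\mu}=0$.

At a feature site, $\delta z=\delta m+\xi\,\delta\rho+t\,\delta a/a$ almost surely, and the right side is continuous in $\xi$.
On the other hand, (\ref{eq:sites}) gives
\[
(q+\kappa)\,\delta z=\mathbf 1\{z\ne0\}\,(\delta h+\xi\,\delta\sigma-z\,\delta q).
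\]
Thus $\delta h+\xi\,\delta\sigma$ vanishes at both kinks of the soft threshold, and $\delta h=\delta\sigma=\delta\Pi=0$.
From $q_{2i}=(q_{1i}+\kappa)/\Pi_i-q_{1i}$ we obtain $|\delta\log q_{2i}|\le|\delta\log q_{1i}|$.

By (\ref{eq:cavity}), $\delta\log q_{1i}$ is an average of the $\delta\log q_{2k}$ over $k\ne i$.
The weights are proportional to $q_{2k}z_k^2$, where $z=Bx$ is the minimizer in (\ref{eq:cavity}).
Some data site has positive weight.
Otherwise $Ax=0$, stationarity in the other features gives $x=e_i$, and column $i$ of $A$ vanishes.
Since $\delta q_{2\mu}=0$, taking the maximum of $|\delta\log q_{1i}|$ over $i$ shows that it is zero.
Hence $\delta\theta_1=0$, and so $\delta\zeta=(\delta s_1,\delta g_1)=0$.
\end{proof}

\begin{proof}[Proof of (b)]
We construct a solution of (\ref{eq:kkt}) and show that it lies in $\cO$.

\emph{Step 1: $F_1+F_2$ has a minimizer.}
Take a minimizing sequence $s^n$, with random vectors $z^n$ and $z'^n\in\cL$ that nearly attain the infima defining $F_1$ and $F_2$.
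Their $L^2$ norms are at most $\|s^n\|$.

Suppose that $\|s^n\|\to\infty$ along a subsequence.
Divide by $\|s^n\|$ and pass to a limit $(m,\rho,a)\ne0$ and to weak limits $z,z'$.
Boundedness of $\E f_1(z^n)$ gives $z_i=0$, and $z_\mu=0$ on $\{c_\mu>0\}$.
Hence $m_i=\rho_i=0$.
It follows that $z_i'=a_i\xi_i$ and $z_\mu'=\sum_iA_{\mu i}a_i\xi_i$, so $m_\mu=a_\mu=0$.
Then $z_\mu=\rho_\mu\xi_\mu$, which forces $\rho_\mu=0$.
Finally $z_\mu'=0$, so all $a_i=0$. This is a contradiction.

Thus $s^n$ is bounded.
By weak lower semicontinuity, there is a minimizer $s=(m,\rho,a)$ at which both infima are attained. It has $\rho,a\ge0$.

\emph{Step 2: optimality conditions.}
The function $F_1$ is finite on $\{a\ge0\}$, and $F_2$ is finite at any output $s_2$, where $a>0$.
The subdifferential sum rule therefore gives $g=(\hat m,\hat\rho,-\hat a)$ satisfying (\ref{eq:kkt}).
Since $\Psi_j$ is nonincreasing in its last argument, $\hat a,\hat\rho\ge0$.

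Let $z=m+\rho\xi+t$ attain $F_1(s)$.
The subgradient inequality shows that $\hat a_k\|t_k\|=\hat a_ka_k$.
It also shows that $z$ minimizes
\[
\E f_1(z)-\E\langle\hat m+\hat\rho\xi,z\rangle+\sum_k\hat a_k\|t_k\|
\]
over $L^2$, with $t$ defined from $z$ by (\ref{eq:dec}).
The last two terms are continuous, so the sum rule applies again.
The $L^2$ subgradients of $\E f_1$ are the square-integrable pointwise subgradients \cite{R}.
We obtain $\hat t_k$ orthogonal to $1$ and $\xi_k$, with $\E t_k\hat t_k=a_k\hat a_k$, such that
\begin{equation}\label{eq:site}
w=\hat m+\hat\rho\xi-\hat t\in\partial f_1(z)\ \text{a.s.},\qquad \|t_k\|\le a_k,\quad \|\hat t_k\|\le\hat a_k,\quad a_k\hat t_k=\hat a_kt_k .
\end{equation}
The last identity follows by expanding $\|a_k\hat t_k-\hat a_kt_k\|^2$.

The same argument for $F_2$ gives
\[
z'=m+a\xi+t'\in\cL,\qquad w'=-\hat m+\hat a\xi-\hat t'\in\cL^\perp,
\]
where $t',\hat t'$ satisfy the last three relations of (\ref{eq:site}) with $\rho,\hat\rho$ in place of $a,\hat a$.
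Thus $m\in\cL$ and $\hat m\in\cL^\perp$.
The matrices $Z=\E[z'\xi^\top]$ and $Y=-\E[w'\xi^\top]$ have their columns in $\cL$ and $\cL^\perp$, respectively. For $k\ne l$,
\begin{equation}\label{eq:ZY}
Z_{ll}=a_l,\quad Y_{ll}=-\hat a_l,\quad |Z_{kl}|\le\rho_k,\quad |Y_{kl}|\le\hat\rho_k,\quad \rho_kY_{kl}=\hat\rho_kZ_{kl}.
\end{equation}
Orthogonality of the columns gives
\begin{equation}\label{eq:col}
a_l\hat a_l=\sum_{k\ne l}Z_{kl}Y_{kl},
\end{equation}
and every term of this sum is nonnegative.

\emph{Step 3: every site is balanced.}
Call a site \emph{balanced} if $\rho_k$ and $\hat\rho_k$ are both positive or both zero.
At such a site there is $Q_k>0$ with $Y_{kl}=Q_kZ_{kl}$ for all $l\ne k$.
Dropping the site index, (\ref{eq:site}) has three consequences.
\begin{itemize}
\item Let $a,\hat a>0$. Then $z$ has the form (\ref{eq:sites}) with $q=\hat a/a$ and $\sigma=\hat\rho+q\rho$. If $\sigma>0$, then $\rho=\sigma\chi$ and $\hat\rho=\sigma(1-q\chi)$ are positive. The site is therefore balanced.
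\item Let $a=0$, so that $z=m+\rho\xi$. If $\rho>0$, then $\hat\rho=\E\xi w>0$, and $w$ is not an affine function of $\xi$, so $\hat a>0$. At a data site, $\hat\rho=\tau\rho$.
\item Let $\hat a=0$, so that $w=\hat m+\hat\rho\xi$. At a data site, $w=0$ on $\{c=0\}$, so $\hat m=\hat\rho=0$. At a feature site with $\kappa>0$, we have $z=\soft(w,\lambda_i)/\kappa$, and the site is balanced. At a feature site with $\kappa=0$, $w$ is bounded, so $\hat\rho=0$, and $\rho>0$ then requires $|\hat m|=\lambda_{\min}$.
\end{itemize}
An unbalanced site $l$ is therefore of one of two types:
\begin{itemize}
\item[(I)] a feature site with $\rho_l=a_l=0$ and $\hat a_l>0$;
\item[(II)] a site with $\hat\rho_l=\hat a_l=0$ and $\rho_l,a_l>0$.
\end{itemize}
In both cases, (\ref{eq:col}) shows that column $l$ of $Z$ and of $Y$ vanishes at all balanced sites.

For type (I), column $l$ of $Y$ vanishes at every data site, because data sites are balanced or of type (II).
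A vector in $\cL^\perp$ with zero data part is zero, which contradicts $\hat a_l>0$.

For type (II), column $l$ of $Z$ is a nonzero vector $Bx$ supported on sites of type (II).
If $\kappa>0$, there are no such feature sites, which is a contradiction.
If $\kappa=0$, then $x$ and $u=(\hat m_\mu/\lambda_{\min})_\mu$ satisfy (\ref{eq:gp}), which contradicts general position.

\emph{Step 4: positivity.}
We now have $Y=\Di(Q)Z-\Di(\Sigma)$ with $\Sigma=Qa+\hat a$.
Since $B^\top Y=0$, it follows that $Z=G\Di(\Sigma)$, where $G$ is formed with the precisions $Q$. In particular,
\[
a_k=G_{kk}\Sigma_k,\qquad \hat a_k=(1-Q_kG_{kk})\Sigma_k ,
\]
and both coefficients are positive by (\ref{eq:cavity}).

The symmetric matrix $G$ is not block diagonal for any nontrivial partition of the sites.
Otherwise its range $\cL$ would split along the partition.
The part of $Be_i$ outside the block of $i$ would then lie in $\cL$ and have zero feature part, so it would vanish.
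This contradicts connectedness.

If $\Sigma_k=0$, then $a_k=\hat a_k=0$, and Step 3 gives $\rho_k=\hat\rho_k=0$.
By (\ref{eq:ZY}), $G_{kl}=0$ whenever $\Sigma_l>0$.
Hence $\Sigma$ is positive everywhere or zero everywhere.

If it is zero, then $z=m$ and $w=\hat m$ are deterministic.
The relation $w_\mu=c_\mu(z_\mu-y_\mu)$ gives $m_\mu=y_\mu$ and $\hat m_\mu=0$.
Then $\hat m_i=0$, so $m_i=0$ and $y=0$, which is excluded.

Thus $\Sigma$, $a$ and $\hat a$ are positive.
Every row of $G$ has a nonzero off-diagonal entry, so $\rho>0$ by (\ref{eq:ZY}), and $\hat\rho>0$ by balance.
Lemma \ref{lem:prox} completes the proof.
\end{proof}

\subsection{Synthetic dataset: instability of the original iteration}

We finally show that some change to the original iteration is necessary.

\begin{theorem}\label{thm:unstable}
Fix $\tau>0$, let $\kappa=0$, and let $\lambda_i$ be uniform on $\{\lambda,2\lambda\}$.
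There is $b>0$ with the following property.
For every large $N$, there are $\lambda>0$ and a dataset with $N$ features, satisfying the assumptions of Theorem \ref{thm:ss}(b), such that the Jacobian of $\cR$ at the unique fixed point has an eigenvalue with $\re\nu\le-b\log N$.
That fixed point is unstable without damping, and also for every damping factor $\gamma\ge2/(b\log N)$.
\end{theorem}

\begin{proof}
Start with $M=2$, $y=(1,-1)$, and all entries of $A$ equal to $1$.
By symmetry, $\cR$ preserves the five-parameter family in which all features receive $(0,\sigma,q)$ and the two data sites receive $(\mp h_0,\sigma_0,q_0)$.
Put $\vartheta=\lambda/\sigma$ and
\[
\Pi={\rm Prob}[|\xi|>\vartheta\lambda_i/\lambda],\qquad U=\E(|\xi|-\vartheta\lambda_i/\lambda)_+^2 .
\]
By (\ref{eq:out}), a feature sends $(0,Q\sqrt T,Q)$ and a data site sends $(\pm Q_0,\sqrt{T_0},Q_0)$.
With $\chi_0=\E(c+q_0)^{-1}$ and $\eta={\rm Var}[(c+q_0)^{-1}]/\chi_0^2$, these quantities are
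\begin{align*}
Q&=q\,\frac{1-\Pi}{\Pi},& T&=\frac{\sigma^2}{q^2}\,\frac{U-\Pi^2}{(1-\Pi)^2},\\
Q_0&=\frac1{\chi_0}-q_0,& T_0&=\eta\big(\sigma_0^2+(h_0+q_0)^2\big).
\end{align*}
Both fitted values equal $\sum_ix_i$, so half-step 2 returns
\begin{align}
\frac1{q'}&=\frac1{2Q_0}+\frac{N-1}Q,& q_0'&=Q_0+\frac QN,\qquad h_0'=Q_0,\label{eq:ex1}\\
\frac{\sigma'^2}{q'^2}&=\frac{T_0}{2Q_0^2}+(N-1)T,& \sigma_0'^2&=T_0+\frac{Q^2T}N.\label{eq:ex2}
\end{align}

We first construct a fixed point and then choose $\lambda$.
Take $q_0=2\tau$.
Jensen's inequality gives $0<Q_0\le\tau$, and the bound $(c+q_0)^{-1}\le1/q_0$ gives $0<\eta\le Q_0/q_0\le1/2$.
The fixed-point form of (\ref{eq:ex1}) determines $h_0=Q_0$, $Q=N(q_0-Q_0)$ and $q$, which has a positive limit as $N\to\infty$.
Then $\Pi=q/(q+Q)\asymp1/N$ determines $\vartheta$, and $\vartheta^2\sim2\log N$.
The Gaussian tail estimates give
\[
-\vartheta\,\frac{d\log\Pi}{d\vartheta}\sim\vartheta^2,\qquad U\sim\frac{2\Pi}{\vartheta^2},\qquad \vartheta\,\frac{dU}{d\vartheta}=O(\Pi).
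\]
Hence $NT/\sigma^2\to0$.
For this $\vartheta$, the fixed-point form of (\ref{eq:ex2}) is a linear system in $(\sigma^2,\sigma_0^2)$.
Since $0<\eta<1$, it has a solution with a positive limit.
Setting $\lambda=\vartheta\sigma$ gives a fixed point.

Now hold $\lambda$ fixed and compute the trace of the $5\times5$ Jacobian.
Its diagonal entries for $q,q_0,h_0,\sigma_0$ are $O(1)$.
Also, $\sigma\,\partial_\sigma(NT)=O(N\Pi)=O(1)$. Thus
\[
\frac{\partial\sigma'}{\partial\sigma}=\frac{\partial\log q'}{\partial\log\sigma}+O(1)=-\frac{(N-1)q}{Q}\,(1+o(1))\,\vartheta^2+O(1).
\]
The coefficient $(N-1)q/Q$ has a positive limit.
Some eigenvalue therefore has real part at most $-2b\log N$, for a constant $b>0$.

By Theorem \ref{thm:ss}(a), this fixed point is nondegenerate.
By the implicit function theorem, it persists under small perturbations of $A$, and its eigenvalues move continuously.
Matrices in general position are dense, so we may perturb $A$ to one of them while keeping $\re\nu\le-b\log N$.
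For $\gamma\ge2/(b\log N)$ we then have $\re(1+\gamma(\nu-1))<-1$.
\end{proof}

\section{Conclusion}

We have shown that, for convex MAP estimation, the two moment computations of rVAMP suffice to reach a fixed point from any initialization whenever one exists.
The proofs rest on an exchange of two coordinates, which turns these computations into proximal maps for a single convex program.
For stability selection, we verified existence, uniqueness and exponential convergence under the assumptions of Theorem \ref{thm:ss}, with a dimension-free rate for the elastic net.

Several questions remain.
For LASSO without a ridge term, our rate depends on the data and on the initial state.
For ordinary damping, the guarantee is only local, and a gap remains between the sufficient condition $\gamma<2\pi_*$ and the obstruction in Theorem \ref{thm:unstable}.
Other directions for future work are the Bayesian case $\beta=1$ and a numerical study of the new updates, which we have not carried out.

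\begin{thebibliography}{MRSY19}
\bibitem[BK23]{BK} P.~C. Bellec and T.~Koriyama, \emph{Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators}, arXiv:2312.13254.
\bibitem[CMW23]{CMW} M.~Celentano, A.~Montanari, and Y.~Wei, \emph{The Lasso with general Gaussian designs with applications to hypothesis testing}, Ann. Statist. 51 (2023).
\bibitem[CN16]{CN} P.~L. Combettes and Q.~V. Nguyen, \emph{Solving composite monotone inclusions in reflexive Banach spaces by constructing best Bregman approximations from their Kuhn--Tucker set}, J. Convex Anal. 23 (2016).
\bibitem[ES08]{ES} J.~Eckstein and B.~F. Svaiter, \emph{A family of projective splitting methods for the sum of two maximal monotone operators}, Math. Program. 111 (2008).
\bibitem[FSRS16]{FSRS} A.~K. Fletcher, M.~Sahraee-Ardakan, S.~Rangan, and P.~Schniter, \emph{Expectation consistent approximate inference: generalizations and convergence}, arXiv:1602.07795.
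\bibitem[GAK20]{GAK} C.~Gerbelot, A.~Abbara, and F.~Krzakala, \emph{Asymptotic errors for teacher-student convex generalized linear models (or: how to prove Kabashima's replica formula)}, arXiv:2006.06581.
\bibitem[LM79]{LM} P.-L. Lions and B.~Mercier, \emph{Splitting algorithms for the sum of two nonlinear operators}, SIAM J. Numer. Anal. 16 (1979).
\bibitem[MB10]{MB} N.~Meinshausen and P.~B\"uhlmann, \emph{Stability selection}, J. R. Stat. Soc. B 72 (2010).
\bibitem[MO03]{MO} D.~Malzahn and M.~Opper, \emph{An approximate analytical approach to resampling averages}, J. Mach. Learn. Res. 4 (2003).
\bibitem[MRSY19]{MRSY} A.~Montanari, F.~Ruan, Y.~Sohn, and J.~Yan, \emph{The generalization error of max-margin linear classifiers}, arXiv:1911.01544.
\bibitem[OK18]{OK} T.~Obuchi and Y.~Kabashima, \emph{Semi-analytic resampling in Lasso}, arXiv:1802.10254.
\bibitem[OW05]{OW} M.~Opper and O.~Winther, \emph{Expectation consistent approximate inference}, J. Mach. Learn. Res. 6 (2005).
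\bibitem[Roc68]{R} R.~T. Rockafellar, \emph{Integrals which are convex functionals}, Pacific J. Math. 24 (1968).
\bibitem[RSFS19]{RSFS} S.~Rangan, P.~Schniter, A.~K. Fletcher, and S.~Sarkar, \emph{On the convergence of approximate message passing with arbitrary matrices}, IEEE Trans. Inform. Theory 65 (2019).
\bibitem[SN10]{SN} M.~W. Seeger and H.~Nickisch, \emph{Fast convergent algorithms for expectation propagation approximate Bayesian inference}, arXiv:1012.3584.
\bibitem[Tib13]{T} R.~J. Tibshirani, \emph{The lasso problem and uniqueness}, Electron. J. Stat. 7 (2013).
\bibitem[TK19]{TK19} T.~Takahashi and Y.~Kabashima, \emph{Replicated vector approximate message passing for resampling problem}, arXiv:1905.09545.
\bibitem[TK20]{TK20} T.~Takahashi and Y.~Kabashima, \emph{Semi-analytic approximate stability selection for correlated data in generalized linear models}, arXiv:2003.08670.
\end{thebibliography}

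\end{document}
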